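# Optimal Feature Selection in Sparse Discriminant Analysis without Normality

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sparse discriminant analysis of Mai, Zou & Yuan (2012) finds the $s$ discriminative features among $p$ when $n\gg s^2\log p$ and their coefficients are of larger order than $s\sqrt{\log p/n}$. The optimal requirements, $s\log p$ and $\sqrt{\log p/n}$, have since been attained for exactly normal classes. We attain them for all class distributions with bounded kurtosis, under the covariance conditions of the original lasso theory and with $p$ as large as $\exp\{o(n/s)\}$. Neither the order of the signal threshold nor the number of moments can be reduced. The method solves $O(\log n)$ convex programs and uses fresh observations to estimate the change in the gradient after each one. A SCAD version needs no irrepresentable condition. For sub-Gaussian classes, its only covariance requirements are bounded variances and a lower bound on the eigenvalues. The same optimal rates hold when the classes are normal only after unknown monotone transformations of the features.

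**Keywords:** Discriminant analysis, Feature selection, Gaussian copula, Heavy tails, Lasso, Recursive gradient, SCAD.

## 1 Introduction

Suppose we observe $n$ independent copies of $(G,x)$, where $G\in\{1,2\}$ is a class label and $x\in\mathbb R^p$ is a vector of features. If $x\mid(G=g)\sim N(\mu_g,\Sigma)$, the Bayes rule thresholds $x^T\Sigma^{-1}(\mu_2-\mu_1)$. The features with nonzero coefficients form the discriminative set. We wish to recover this set when $p\ge n$ and the features are correlated.

Mai, Zou & Yuan (2012) regress coded labels on $x$ with a lasso or SCAD penalty. Their main result, Theorem 3 in the version of July 2011, assumes normal classes and bounds on two matrix norms $\kappa$ and $\varphi$, recalled in Section 4.1. Let $s$ be the size of the discriminative set and $|\beta^*|_{\min}$ the smallest nonzero coefficient in absolute value. Their conditions are
$$s^2\log(ps)/n\to0,\qquad |\beta^*|_{\min}\gg s\sqrt{\log(ps)/n}.\tag{1}$$
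Under (1), the lasso selects consistently if $\kappa<1$, and some local minimizer of the SCAD criterion equals the oracle estimator.

Kolar & Liu (2015) improved the requirements for the lasso to
$$n\gtrsim s\log p,\qquad |\beta^*|_{\min}\gtrsim\sqrt{\log p/n},\tag{2}$$
proved a matching lower bound, and removed the irrepresentable condition by exhaustive search. Gaynanova & Kolar (2015) treated several classes. Both analyses depend on the exact distribution theory of normal samples and Wishart matrices. Cai & Zhang (2019) found the minimax estimation and classification rates, also for normal classes.

Less is known without normality. Robust entrywise covariance estimates need only four moments (Avella-Medina et al. 2018), but inserting them into the argument for (1) retains the factor $s^2$. Robust hard thresholding (Liu, Li & Caramanis 2019) handles regression with four moments and nearly $s\log p$ observations. It deduces selection from an $\ell_2$ bound, and so needs coefficients of order $\sqrt{s\log p/n}$. The regression results of Loh & Wainwright (2017) and Ndaoud & Tsybakov (2020) give sharper selection guarantees in a correctly specified linear model, which class labels do not follow. For classes that are normal after unknown transformations, Han, Zhao & Liu (2013) need a sample size at least quadratic in $s$, and Mai & Zou (2015) need $s^2\log p$ to grow more slowly than $n^{1/3}$.

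In this paper we attain (2) in polynomial time under bounded kurtosis alone, and also under unknown transformations. To our knowledge both results are new. Our SCAD version dispenses with the irrepresentable condition, and its guarantee concerns the estimator actually computed.

The loss in (1) comes from multiplying the error of the sample covariance by a vector fitted on the same data. Estimating the gradient afresh at each iteration removes this dependence, but splits the sample into logarithmically many parts and raises the threshold. We estimate only the *changes* in the gradient. The steps shrink geometrically, so the errors add up to the order of a single full-sample error.

This recursion is the one used in SARAH (Nguyen et al. 2017), SPIDER (Fang et al. 2018) and ROOT-SGD (Li et al. 2022). Decreasing batch sizes recall multilevel Monte Carlo (Giles 2008). We also use the composite gradient method (Nesterov 2013), the primal–dual witness (Wainwright 2009), medians of means (Nemirovsky & Yudin 1983), and a lower bound on empirical norms in the spirit of Mendelson (2015). The new step is to show that the iterates track a moving oracle built from the *population* covariance, which yields exact selection.

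Section 2 describes the target and the limits on recovering it. Section 3 gives the method, Section 4 the theory, and Section 5 a discussion. The proofs are in the Appendix.

## 2 The discriminative set without normality

Let class $g$ have probability $\pi_g$, mean $\mu_g$ and covariance $\Sigma_g$. Put $\delta=\mu_2-\mu_1$, and assume that $\Sigma=\pi_1\Sigma_1+\pi_2\Sigma_2$ is nonsingular. The marginal covariance of $x$ is $C=\Sigma+\pi_1\pi_2\delta\delta^T$. The population least squares direction is
$$\beta^*=C^{-1}\delta=\frac{\Sigma^{-1}\delta}{1+\pi_1\pi_2\delta^T\Sigma^{-1}\delta}.\tag{3}$$
Let $A$ be its support, $s=|A|\ge1$ and $|\beta^*|_{\min}=\min_{j\in A}|\beta_j^*|$.

The vector $\beta^*$ is always Fisher's direction. It is the Bayes direction for normal classes with a common covariance. The same is true of equally likely elliptical classes with a common covariance and a common strictly decreasing generator, such as multivariate $t$ classes.

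Throughout, $p\ge n\ge3$ and
$$\ell=\log p,\qquad \tau=(\ell/n)^{1/2}.$$
For $p<n$, the upper bounds hold with $\ell=\log n$.

The following proposition marks the limits of what is possible. Part 1 is essentially in Kolar & Liu (2015), and part 2 is a standard rare-event construction.

**Proposition 1.** *Let $p\ge32$. In each case below there is a finite family of models, with $\pi_1=\pi_2$, $\Sigma_1=\Sigma_2$, $I\preceq C\preceq4I$, $C_{A^cA}=0$ and $\|C_{AA}^{-1}\|_\infty\le2$, on which every estimator of $A$ has maximal error probability at least $1/2$.*

1. *For any $s\le\min(p/2,n/\ell)$: the classes are normal, $|A|=s$ and $|\beta^*|_{\min}\ge\tau/2$.*
2. *For any $2<q<4$: within each class, every centered linear form has $L_q$ norm at most three times its standard deviation, $|A|=2$ and $|\beta^*|_{\min}\ge(4n)^{2/q-1}/4$.*

The bound in part 2 is of larger order than $\tau$ whenever $\log p=o(n^{4/q-1})$. Thus $\tau$ is the best possible threshold, and attaining it in general takes four moments.

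## 3 Methodology

### 3.1 Sparse LDA via recursive gradients

Up to scaling, the population version of the penalized least squares criterion is
$$\tfrac12b^TCb-\delta^Tb+\lambda\|b\|_1-Q(b),$$
where $Q=0$ for the lasso. To minimize it, we need only the vector $\delta-Cb$ along the path of an algorithm. This vector starts at $\delta$, and a step $d$ changes it by $-Cd$.

The method has a penalty level $\lambda$ and one further constant $H$.

*Safeguarded means.* Given $m$ numbers and a scale $v\ge0$, form $\lceil32\ell\rceil$ blocks of size $\lfloor m/\lceil32\ell\rceil\rfloor$, and let $\mathrm{med}$ be a median of the block means. Define $\mathrm{sm}_v$ to be the point of the interval
$$[\mathrm{med}-Hv\sqrt{\ell/m},\ \mathrm{med}+Hv\sqrt{\ell/m}]$$
closest to the mean of all $m$ numbers.

*Inputs.* Let $N=\lfloor n/5\rfloor$ and $w_i=(x_{2i-1}-x_{2i})/\sqrt2$ for $i\le2N$. These vectors are independent and centered, with covariance $C$. From the remaining observations, estimate each coordinate of $\mu_1$ and $\mu_2$ by $\mathrm{sm}_1$. Let $g_0$ be the resulting estimate of $\delta$.

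*A norm for the steps.* Let $\bar w_i$ be $w_i$ with its entries clipped to $[-1/\tau,1/\tau]$, and put
$$\Psi(h)=H\Big(\frac1N\sum_{i=1}^N|\bar w_i^Th|+\tau\|h\|_1\Big).\tag{4}$$
Measuring steps in this norm avoids any assumption on the largest eigenvalue of $C$.

*The recursion.* Let $T=\lceil H^3\log(1/\tau)\rceil$. Fix disjoint batches $I_1,\dots,I_T\subset\{N+1,\dots,2N\}$ of sizes
$$m_k=\lfloor N(k^{-2}+T^{-1})/3\rfloor.$$
These sizes sum to at most $N$. Set $b_0=0$. For $k=1,\dots,T$, compute
$$b_k=\arg\min_b\Big[-\{g_{k-1}+\nabla Q(b_{k-1})\}^Tb+\tfrac12\Psi(b-b_{k-1})^2+\lambda\|b\|_1\Big],\tag{5}$$
taking the minimizer of least Euclidean norm. With $d_k=b_k-b_{k-1}$, update
$$g_{kj}=g_{k-1,j}-\mathrm{sm}_{\Psi(d_k)}\{w_{ij}\,w_i^Td_k:i\in I_k\},\qquad j=1,\dots,p.\tag{6}$$
The estimator is $\hat\beta_j=b_{Tj}1(|b_{Tj}|>\lambda)$.

### 3.2 Choice of penalty and computation

We call the method with $Q=0$ *recursive Lasso-LDA*. For *recursive SCAD-LDA*, take
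$$Q(b)=\sum_j\{\lambda|b_j|-P_{\lambda,a}(|b_j|)\},$$
where $P_{\lambda,a}$ is the SCAD penalty of Fan & Li (2001) and $a=H$. This decomposition follows Kim, Choi & Oh (2008). The function $Q$ is convex and its gradient is $(a-1)^{-1}$-Lipschitz. Its $j$th partial derivative is zero when $|b_j|\le\lambda$ and equals $\lambda\,\mathrm{sign}(b_j)$ when $|b_j|\ge a\lambda$.

For either penalty, (5) is a convex quadratic program in $O(n+p)$ variables. The procedure takes polynomial time and does not use $s$.

### 3.3 Unknown transformations

In the semiparametric model, there are unknown strictly increasing functions $f_j$ such that $z=(f_1(x_1),\dots,f_p(x_p))$ satisfies
$$z\mid(G=1)\sim N(0,\Sigma),\qquad z\mid(G=2)\sim N(\delta,\Sigma),\qquad\Sigma_{jj}=1.\tag{7}$$
Here $\delta$ and $\Sigma$ refer to $z$, and $x$ need not have any moments. The Bayes rule uses exactly the features in the support $A$ of $\beta=\Sigma^{-1}\delta$.

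Only the inputs change. Let $n_1,n_2$ be the class sizes and $N=\lfloor\min(n_1,n_2)/6\rfloor$. Write $\langle u\rangle$ for $u$ clipped to $[\tau^2,1-\tau^2]$. Use disjoint observations for the following three steps.

1. Compute the marginal empirical distribution functions $\hat F_j$ from $N$ observations of class 1, and set $\hat f_j=\Phi^{-1}(\langle\hat F_j\rangle)$.
2. From $2N$ pairs $(x,x')$ of class 1, form $w=\{\hat f(x)-\hat f(x')\}/\sqrt2$.
3. Take $N$ pairs with one observation from each class. Let $\hat q_j$ be the fraction of pairs in which feature $j$ is larger in class 2, and set $g_{0j}=\sqrt2\,\Phi^{-1}(\langle\hat q_j\rangle)$.

Clipped normal scores were used by Liu, Lafferty & Wasserman (2009) and Mai & Zou (2015); see also Mai, He & Zou (2023). The transformed data are not normal, so here too a theory without normality is needed.

## 4 Statistical Theory

### 4.1 Notation and definitions

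For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. Define
$$\varphi=\|C_{AA}^{-1}\|_\infty,\qquad\kappa=\|C_{A^cA}C_{AA}^{-1}\|_\infty,\qquad\kappa_0=\|C_{A^cA}C_{AA}^{-1}\mathrm{sign}(\beta_A^*)\|_\infty.\tag{8}$$
The first two are the quantities of Mai, Zou & Yuan, and $\kappa_0\le\kappa$.

Fix $K\ge2$. Our basic assumption is that, for all $g$, $j$ and $v\in\mathbb R^p$,
$$\pi_g\ge1/K,\qquad C_{jj}\le K,\qquad E[\{v^T(x-\mu_g)\}^4\mid G=g]\le K(v^T\Sigma_gv)^2.\tag{9}$$
We call the classes sub-Gaussian if, in addition,
$$E[\exp\{v^T(x-\mu_g)\}\mid G=g]\le\exp(Kv^T\Sigma_gv).\tag{10}$$

### 4.2 Main results

In each theorem, $H$ is any fixed number exceeding a constant determined by $K$. The constants $M$ and $c$ depend only on $K$ and $H$.

**Theorem 1 (Analysis of recursive Lasso-LDA).** *Assume (9), $\max(\varphi,\kappa)\le K$ and $\kappa_0\le1-1/K$. Suppose that*
$$M\tau\le\lambda\le|\beta^*|_{\min}/M.\tag{11}$$
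*Then, with probability at least $1-c\sqrt{s/n}$,*
$$\mathrm{sign}(\hat\beta)=\mathrm{sign}(\beta^*)\quad\text{and}\quad\|\hat\beta-\beta^*\|_\infty\le\varphi\lambda+c\tau.$$

**Theorem 2 (Analysis of recursive SCAD-LDA).** *Assume (9), (11) and $C\succeq I/K$. Suppose that either*

1. *$\max(\varphi,\kappa)\le K$, or*
2. *the classes satisfy (10), with no restriction on $\varphi$ or $\kappa$.*

*Then, with probability at least $1-c\sqrt{s/n}$,*
$$\mathrm{sign}(\hat\beta)=\mathrm{sign}(\beta^*)\quad\text{and}\quad\|\hat\beta-\beta^*\|_\infty\le c\tau.$$

For an asymptotic statement, consider the following conditions.

(C1) $n\to\infty$, (9) holds with a fixed $K$, and $\max(\varphi,\kappa)\le K$.

(C2) $|\beta^*|_{\min}\gg\sqrt{\log p/n}$.

No separate condition on $s$ is needed. By (3), $\beta^{*T}C\beta^*\le1/(\pi_1\pi_2)$, so $s|\beta^*|_{\min}^2$ is bounded. Hence (C2) implies $s\log p/n\to0$. The two are equivalent when $|\beta^*|_{\min}$ has its largest possible order, $s^{-1/2}$.

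**Theorem 3 (Asymptotic properties).** *Assume (C1) and (C2), and choose $\sqrt{\log p/n}\ll\lambda\ll|\beta^*|_{\min}$.*

1. *If $\kappa_0\le1-1/K$, recursive Lasso-LDA selects $A$ with probability tending to one, and $\|\hat\beta-\beta^*\|_\infty=O_P(\lambda)$.*
2. *If $C\succeq I/K$, recursive SCAD-LDA selects $A$ with probability tending to one, and $\|\hat\beta-\beta^*\|_\infty=O_P(\sqrt{\log p/n})$. Under (10), the bounds on $\varphi$ and $\kappa$ can be dropped.*

*In both cases, LDA refitted on the selected features equals the oracle LDA with probability tending to one.*

Part 1 holds under the covariance conditions that Mai, Zou & Yuan use for the lasso. It removes a factor $s$ from each requirement in (1) and replaces normality by four moments. By Proposition 1, the signal rate and the moment order are optimal.

For example, take equally likely multivariate $t_5$ classes with covariance $\Sigma=(I+11^T)/2$. Let $\Sigma^{-1}\delta$ have $s/2$ entries equal to $s^{-1/2}$, $s/2$ equal to $-s^{-1/2}$, and the rest zero. Then $\varphi\le5$, $\kappa=s/(s+1)$, $\kappa_0=0$ and $C\succeq I/2$. Both methods select consistently with $s\asymp n^{3/4}$ and $\log p\asymp n^{1/5}$, although no feature has a fifth moment.

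**Theorem 4 (Unknown transformations).** *Assume (7), $\pi_1,\pi_2\ge1/K$ and $\delta^T\Sigma^{-1}\delta\le K$. Compute (8) from $\Sigma$ and $\beta$, and use the inputs of Section 3.3. Suppose that one of the following holds:*

1. *the penalty is the lasso, $\max(\varphi,\kappa)\le K$ and $\kappa_0\le1-1/K$;*
2. *the penalty is SCAD, $\max(\varphi,\kappa)\le K$ and $\Sigma\succeq I/K$;*
3. *the penalty is SCAD and $I/K\preceq\Sigma\preceq KI$.*

*If $M\tau\le\lambda\le|\beta|_{\min}/M$, then $\mathrm{sign}(\hat\beta)=\mathrm{sign}(\beta)$ with probability at least $1-c\sqrt{s/n}$. On the same event, $\|\hat\beta-\beta\|_\infty$ is at most $c\lambda$ in case 1 and at most $c\tau$ in cases 2 and 3.*

The models in part 1 of Proposition 1 satisfy (7). Not knowing the $p$ transformations therefore costs only a constant factor in the selection threshold, over the whole range $s\lesssim n/\log p$.

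## 5 Discussion

Optimal feature selection in discriminant analysis does not require normality. It is enough to estimate the product of the covariance matrix with a vector chosen independently of the data used for that estimate.

Several limits should be noted. The theorems concern a new estimator, and make no claim about the original penalized least squares fit under four moments. The constants are not optimized, $H$ requires a bound on $K$, the failure probability is only polynomially small, and we report no numerical study.

Theorem 2 assumes a lower eigenvalue bound. The earlier SCAD result does not, but it asserts only that a good local minimizer exists. For normal classes, the lasso theorem of Kolar & Liu permits unbounded $\kappa$ and has a sharper dependence on a diverging Mahalanobis distance, so it is not a special case of ours. We do not know whether part 2 of Theorem 2 holds under four moments alone.

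## Appendix: proofs

*Proof of Proposition 1.* 1. Let $\theta^2=\ell/(2n)$. For $j=s,\dots,p$, take normal classes with $\Sigma=I$, $\mu_1=0$ and $\mu_2=\theta(e_1+\dots+e_{s-1}+e_j)$. Since $s\theta^2\le1/2$, the stated properties follow from $C=I+\delta\delta^T/4$ and (3). The Kullback–Leibler divergence of each sample law from the law with $e_j$ omitted is $n\theta^2/4=\ell/8$. By Fano's inequality, the maximal error probability is at least
$$1-\frac{\ell/8+\log2}{\log(p/2)}\ge\frac12.$$

2. Let $\eta=1/(4n)$. For $j=2,\dots,p$, put $v_j=e_1+e_j$ and
$$x=1(G=2)e_1+Z+\eta^{-1/q}Bv_j.$$
Here $G,Z,B$ are independent, $Z\sim N(0,I)$, and $B$ equals $\pm1$ with probability $\eta/2$ each and zero otherwise. Then $\Sigma=I+\theta v_jv_j^T$ with $\theta=\eta^{1-2/q}\le1$, and
$$\Sigma^{-1}\delta=e_1-\theta v_j/(1+2\theta).$$
So $A=\{1,j\}$ and $|\beta^*|_{\min}\ge\theta/4$, and the conditions on $C$ hold. A centered linear form with coefficients $h$ has $L_q$ norm at most $(3^{1/4}+\sqrt2)\|h\|_2\le3(h^T\Sigma h)^{1/2}$.

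With probability at least $3/4$, all $n$ copies of $B$ vanish. Given this event, the law of the data does not depend on $j$. Hence, for some $j$, the success probability is at most $1/4+1/(p-1)\le1/2$. □

### A general result

All four theorems follow from one statement about the recursion. Let $w_1,\dots,w_{2N}$ be independent copies of a centered vector $w$ with covariance $\Gamma$. Let $g_0$ be fixed, let $\beta^*$ be any vector with support $A$, and put $\zeta_0=g_0-\Gamma\beta^*$. Compute (8) from $\Gamma$, and write
$$\|h\|_\Gamma=(h^T\Gamma h)^{1/2},\qquad\|h\|_\tau=\|h\|_\Gamma+\tau\|h\|_1.$$
Padding vectors indexed by $A$ with zeros, define
$$u_j=\Gamma_{AA}^{-1}e_j\ \ (j\in A),\qquad u_j=e_j-\Gamma_{AA}^{-1}\Gamma_{Aj}\ \ (j\notin A),\qquad\|\zeta\|_*=\max_j|u_j^T\zeta|.$$

**Proposition 2.** *Assume $n/K\le N\le n$, $\max_j\Gamma_{jj}\le K$, $\|\beta^*\|_\Gamma\le K$ and $\|\zeta_0\|_\infty\le K_0\tau$. Assume that, for all $j$ and $h$,*
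$$\|w_j\,w^Th\|_{L_2}\le K\|h\|_\tau,\qquad\|h\|_\Gamma\le K(E|w^Th|+\tau\|h\|_1),\tag{12}$$
*where $w_j$ here denotes a coordinate of $w$. Suppose that one of the following holds:*

*(i) the penalty is the lasso, $\max(\varphi,\kappa)\le K$ and $\kappa_0\le1-1/K$;*

*(ii) the penalty is SCAD, $\max(\varphi,\kappa)\le K$ and $\Gamma\succeq I/K$;*

*(iii) the penalty is SCAD, $\Gamma\succeq I/K$, $\|\zeta_0\|_*\le K_0\tau$, and $E\exp(w^Th)\le\exp(K\|h\|_\Gamma^2)$ for all $h$.*

*Let $H$ exceed a constant depending only on $K$. There are $M$ and $c$, depending only on $K,H,K_0$, such that (11) implies the conclusion of Theorem 1 in case (i), and that of Theorem 2 in cases (ii) and (iii).*

Below, $c(K)$ denotes constants depending only on $K$. The constants $c,c_1,c_2,\dots$ may also depend on $H$ and $K_0$. None depends on $M$, which is chosen last.

We first record some consequences of the assumptions. In every case $\Gamma_{AA}\succeq I/K$, so $\|\beta^*\|_2^2\le K^3$ and $\|u_j\|_\Gamma^2\le K$. For large $M$, (11) gives
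$$s\lambda^2\le1,\qquad s\tau^2\le M^{-2}.\tag{13}$$
In particular $\tau^2\log(1/\tau)$ is as small as we wish. Therefore $T\le\min(N,H^3\ell)$ and
$$m_k\ge33\ell,\qquad m_k\ge\frac{n}{6Kk^2},\qquad\frac{s}{m_k}\le\frac{6KsT}{n}\le\frac{6KH^3}{M^2}.\tag{14}$$

Every $h$ can be written as
$$h=\tilde h+\sum_{j\notin A}h_ju_j,\tag{15}$$
with $\tilde h$ supported on $A$. The two terms are $\Gamma$-orthogonal, so $\|\tilde h\|_2\le\sqrt K\|h\|_\Gamma$. In cases (i) and (ii), $\|u_j\|_1\le K+1$ for all $j$. It follows that
$$\|h\|_1\le\sqrt{Ks}\,\|h\|_\Gamma+(K+1)\|h_{A^c}\|_1.\tag{16}$$
In case (iii), (16) follows directly from $\Gamma\succeq I/K$.

We use Talagrand's inequality in the following form (Bousquet 2002). For independent, identically distributed $X_i$, let $Z=\sup_f|N^{-1}\sum_if(X_i)-Ef|$ over a separable class with $|f|\le B$ and $Ef^2\le v$. Then, for a universal constant $c_0$,
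$$\Pr\big[Z>2EZ+c_0\{\sqrt{vt/N}+Bt/N\}\big]\le e^{-t}.\tag{17}$$

**Lemma 1.** *Let $y_1,\dots,y_m$ be independent and identically distributed, with mean $\mu$ and standard deviation at most $Kv$. Let $m\ge33\ell$ and $H\ge17K$. With probability at least $1-e^{-4\ell}$,*
$$|\mathrm{sm}_v-\mu|\le\min\{|\bar y-\mu|,\ 2Hv\sqrt{\ell/m}\}.$$
*If $y_1-\mu$ has sub-exponential norm at most $c(K)v$ and $H$ is large in terms of $K$, then $\mathrm{sm}_v=\bar y$ with probability at least $1-3e^{-4\ell}$.*

**Lemma 2.** *With probability at least $1-e^{-\ell}$, for all $h$,*
$$\|h\|_\tau\le\Psi(h)\le c(K)H\|h\|_\tau.\tag{18}$$

*Proof of Lemma 1.* Each block has at least $m/(66\ell)$ elements. By Chebyshev's inequality, its mean is within $17Kv\sqrt{\ell/m}$ of $\mu$ with probability at least $3/4$. By Hoeffding's inequality, the median is within this distance with probability at least $1-e^{-4\ell}$. The safeguarding interval then contains $\mu$, and projection onto it gives the first claim.

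In the sub-exponential case, Bernstein's inequality gives $|\bar y-\mu|\le c(K)v\sqrt{\ell/m}$ with probability at least $1-2e^{-4\ell}$. For large $H$, the interval then contains $\bar y$. □

*Proof of Lemma 2.* Consider the functions $|\bar w^Th|$ with $\|h\|_1\le1$. They are bounded by $1/\tau$ and have second moments at most $K$. Let $\epsilon_i$ be independent random signs. Symmetrization, contraction and Bernstein's maximal inequality give
$$EZ\le4E\Big\|\frac1N\sum_i\epsilon_i\bar w_i\Big\|_\infty\le c(K)\Big(\sqrt{\ell/N}+\frac{\ell}{\tau N}\Big)\le c(K)\tau.$$
By (17), $Z\le c(K)\tau$ with probability at least $1-e^{-\ell}$. Clipping changes each coordinate by at most $\tau\Gamma_{jj}\le K\tau$ in $L_1$. Hence, for all $h$,
$$\Big|\frac1N\sum_i|\bar w_i^Th|-E|w^Th|\Big|\le c(K)\tau\|h\|_1.$$
Now use $E|w^Th|\le\|h\|_\Gamma$ for the upper bound. The second inequality in (12) gives the lower bound when $H$ is large. □

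The next lemma is deterministic. For $\zeta\in\mathbb R^p$, define
$$L_\zeta(b)=\tfrac12\|b-\beta^*\|_\Gamma^2-\zeta^Tb-Q(b),\qquad F_\zeta(b)=L_\zeta(b)+\lambda\|b\|_1.$$
Let $\sigma=\mathrm{sign}(\beta_A^*)$ for the lasso and $\sigma=0$ for SCAD. The oracle $b^\zeta$ is supported on $A$, with
$$b_A^\zeta=\beta_A^*+\Gamma_{AA}^{-1}(\zeta_A-\lambda\sigma).\tag{19}$$
Put $V_\zeta(b)=F_\zeta(b)-F_\zeta(b^\zeta)$. Call $\zeta$ *admissible* if $\|\zeta\|_*\le\lambda/(2K)$.

**Lemma 3.** *Assume (18). Let $\zeta$ be admissible, $b\in\mathbb R^p$, $h=b-b^\zeta$ and $V=V_\zeta(b)$. There is $c_2=c(K)H^2\ge1$ such that the following hold, with $\gamma=1/(8c_2)$.*

1. *$V\ge\frac14\|h\|_\Gamma^2+\frac{\lambda}{2K}\|h_{A^c}\|_1$, and $V_\zeta(0)\le\frac12\|b^\zeta\|_\Gamma^2$.*
2. *Suppose $V\le M^2$. Let $b^+$ be the update (5) from $b$ with $g=\Gamma(\beta^*-b)+\zeta$. Then*
$$\Psi(h)^2\le c_2V,\qquad V_\zeta(b^+)\le(1-4\gamma)V,\qquad\Psi(b^+-b)^2\le4c_2V.$$
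3. *If $\zeta+\nu$ is also admissible, then*
$$V_{\zeta+\nu}(b)\le\big(\sqrt V+\sqrt K\|\nu_A\|_2\big)^2+2K\lambda^{-1}\|\nu\|_*V.$$

*Proof of Lemma 3.* Part 1. For SCAD, take $a=H\ge2K+1$. For either penalty, and all $b'$ and $d$, we then have
$$\tfrac14\|d\|_\Gamma^2\le L_\zeta(b'+d)-L_\zeta(b')-\nabla L_\zeta(b')^Td\le\tfrac12\|d\|_\Gamma^2.\tag{20}$$
In particular, $L_\zeta$ is convex.

By (19), $\|b^\zeta-\beta^*\|_\infty\le(K+1)\lambda$. For large $M$, the vector $b^\zeta$ therefore has the signs of $\beta^*$, and $|b_j^\zeta|\ge H\lambda$ on $A$. Let $t=-\nabla L_\zeta(b^\zeta)$. Substitution gives
$$t_A=\lambda\,\mathrm{sign}(\beta_A^*),\qquad t_j=u_j^T\zeta+\lambda\Gamma_{jA}\Gamma_{AA}^{-1}\sigma\quad(j\notin A).$$
Thus $|t_j|\le\lambda\{1-1/(2K)\}$ outside $A$, and $t^Tb^\zeta=\lambda\|b^\zeta\|_1$. Consequently,
$$V=\{L_\zeta(b)-L_\zeta(b^\zeta)+t^Th\}+\sum_j(\lambda|b_j|-t_jb_j).$$
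Both claims follow from (20).

Part 2. By (13), (16) and part 1,
$$\|h\|_\tau\le c(K)\{\sqrt V+(\tau/\lambda)V\}\le2c(K)\sqrt V,$$
because $\sqrt V\le M\le\lambda/\tau$. With (18), this proves $\Psi(h)^2\le c_2V$.

Since $\nabla L_\zeta(b)=-g-\nabla Q(b)$, the point $b^+$ minimizes over $b'$ the function
$$L_\zeta(b)+\nabla L_\zeta(b)^T(b'-b)+\tfrac12\Psi(b'-b)^2+\lambda\|b'\|_1.$$
By (18) and (20), this function lies between $F_\zeta(b')$ and $F_\zeta(b')+\frac12\Psi(b'-b)^2$. Compare $b^+$ with $b'=b-h/c_2$. Convexity gives
$$V_\zeta(b^+)\le(1-1/c_2)V+\Psi(h)^2/(2c_2^2)\le(1-4\gamma)V.$$
The first bound now applies to $b^+$ as well. The triangle inequality gives the third.

Part 3. Put $\alpha=\sqrt K\|\nu_A\|_2$. By (15) and part 1,
$$|\nu^Th|\le\alpha\|h\|_\Gamma+\|\nu\|_*\|h_{A^c}\|_1\le2\alpha\sqrt V+2K\lambda^{-1}\|\nu\|_*V.$$
The vector $h'=b^{\zeta+\nu}-b^\zeta$ is supported on $A$. Hence
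$$F_{\zeta+\nu}(b^{\zeta+\nu})-F_{\zeta+\nu}(b^\zeta)=V_\zeta(b^{\zeta+\nu})-\nu^Th'\ge\tfrac14\|h'\|_\Gamma^2-\alpha\|h'\|_\Gamma\ge-\alpha^2.$$
Subtract this from $F_{\zeta+\nu}(b)-F_{\zeta+\nu}(b^\zeta)=V-\nu^Th$. □

*Proof of Proposition 2.* Condition on $w_1,\dots,w_N$, and assume (18). Let $\mathcal F_k$ be generated by the first $k$ batches. The step $d_k$ is $\mathcal F_{k-1}$-measurable, so it is independent of batch $k$. Define
$$\zeta_k=g_k-\Gamma(\beta^*-b_k),\qquad\nu_k=\zeta_k-\zeta_{k-1},\qquad\bar\nu_k=\Gamma d_k-\frac1{m_k}\sum_{i\in I_k}w_iw_i^Td_k,$$
and $V_k=V_{\zeta_k}(b_k)$. By (6), $\nu_k$ is $\Gamma d_k$ minus its safeguarded estimate.

We have $\|\zeta_0\|_*\le(K+1)K_0\tau$, so $\zeta_0$ is admissible for large $M$. By (13) and (19),
$$\|b^{\zeta_0}\|_\Gamma\le K+\sqrt{Ks}\,(K_0\tau+\lambda)\le c.$$
Lemma 3 gives $V_0\le c_1$ for a constant $c_1$. Put
$$r_k=2\sqrt{c_1c_2}\,e^{-\gamma(k-1)/2},\qquad c_3=4Kc_2(1+1/\gamma)e^{2\gamma}.$$
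We construct three events and then argue by induction on their intersection.

*Step 1: coordinatewise errors.* Apply Lemma 1 conditionally on $\mathcal F_{k-1}$, using (12), (14) and (18). There are at most $e^{2\ell}$ pairs $(j,k)$. Outside an event of probability $ce^{-2\ell}$,
$$|\nu_{kj}|\le\min\{|\bar\nu_{kj}|,\ ck\tau\Psi(d_k)\}\quad\text{for all }j,k.\tag{21}$$
In case (iii), the summands are products of sub-Gaussian variables. We may then also assume that $\nu_k=\bar\nu_k$ for all $k$.

*Step 2: errors on $A$.* Let $\xi_k=\|\bar\nu_{k,A}\|_2^2/\Psi(d_k)^2$, with $\xi_k=0$ if $d_k=0$. By (12), $E(\xi_k\mid\mathcal F_{k-1})\le K^2s/m_k$. We claim that, with probability at least $1-c\sqrt{s/n}$,
$$\prod_{l\le k}(1+c_3\xi_l)\le e^{\gamma k}\quad\text{for all }k\le T.\tag{22}$$

Let $k_0=(n/s)^{1/6}$. By Markov's inequality and (14), the probability that $c_3\xi_l>\gamma$ for some $l\le k_0$ is at most $csk_0^3/n=c\sqrt{s/n}$. Otherwise (22) holds for $k\le k_0$.

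For large $M$, the last bound in (14) shows that the product has expectation at most $e^{\gamma k/2}$. The probability of a violation at some $k>k_0$ is therefore at most
$$\sum_{k>k_0}e^{-\gamma k/2}\le c\sqrt{s/n}.$$
This proves the claim.

*Step 3: accumulated errors in case (iii).* Fix $j$ and $k$, and consider
$$S_{jk}=\sum_{l\le k}1\{\Psi(d_l)\le r_l\}\,u_j^T\bar\nu_l.$$
Given $\mathcal F_{l-1}$, the $l$th term is an average of $m_l$ independent centered variables with sub-exponential norm at most $cr_l$. Its conditional moment generating function is at most $\exp(c\theta^2r_l^2/m_l)$ for $|\theta|\le m_l/(cr_l)$.

By (14), $\sum_lr_l^2/m_l\le c/n$ and $\max_lr_l/m_l\le c/n$. Successive conditioning gives
$$E\exp(\theta S_{jk})\le\exp(c\theta^2/n)\qquad(|\theta|\le n/c).$$
Take $\theta=\pm n\tau$ and use a union bound. Outside an event of probability $2e^{-2\ell}$,
$$\max_{j,k}|S_{jk}|\le c\tau.\tag{23}$$

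*Step 4: induction.* On these events we show, for a constant $c_4$, that
$$\|\zeta_k\|_*\le c_4\tau,\qquad V_k\le c_1e^{-2\gamma k}\prod_{l\le k}(1+c_3\xi_l)\le c_1e^{-\gamma k}.\tag{24}$$
This holds for $k=0$. Suppose it holds up to $k-1$. For large $M$, Lemma 3 gives $\Psi(d_l)\le r_l$ for all $l\le k$.

In cases (i) and (ii), (21) yields
$$\|\zeta_k\|_*\le(K+1)\|\zeta_k\|_\infty\le(K+1)\Big(K_0+c\sum_{l\ge1}lr_l\Big)\tau.$$
In case (iii), all the indicators in $S_{jk}$ equal one, and (23) yields $\|\zeta_k\|_*\le(K_0+c)\tau$. These bounds define $c_4$, independently of $k$ and $M$.

Take $M\ge\max(\sqrt{c_1},4Kc_4/\gamma)$. Then $\zeta_k$ is admissible and $2K\|\nu_k\|_*/\lambda\le\gamma$. Write $V'=V_{\zeta_{k-1}}(b_k)$. Part 2 of Lemma 3 and (21) give
$$V'\le(1-4\gamma)V_{k-1},\qquad\|\nu_{k,A}\|_2^2\le4c_2\xi_kV_{k-1}.$$
Part 3 then gives
$$V_k\le(1+2\gamma)V'+(1+1/\gamma)K\|\nu_{k,A}\|_2^2\le e^{-2\gamma}(1+c_3\xi_k)V_{k-1}.$$
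Together with (22), this proves (24).

*Step 5: selection.* Since $\gamma=1/\{8c(K)H^2\}$, we have $\gamma T\ge4\log(1/\tau)$ when $H$ is large in terms of $K$. By (18), (24) and Lemma 3,
$$\tau\|b_T-b^{\zeta_T}\|_1\le\sqrt{c_2V_T}\le\sqrt{c_1c_2}\,\tau^2.$$
Hence $|b_{Tj}|\le c\tau<\lambda$ for $j\notin A$. For $j\in A$, (19) and (24) bound $|b_{Tj}-\beta_j^*|$ by $\varphi\lambda+c\tau$ for the lasso and by $c\tau$ for SCAD. By (11), thresholding at $\lambda$ keeps exactly the coordinates in $A$, with the correct signs. The total failure probability is at most $c\sqrt{s/n}$, because $e^{-\ell}\le1/n$. □

### Proofs of the theorems

*Proof of Theorems 1 and 2.* We verify the assumptions of Proposition 2 with $\Gamma=C$ and with $K$ replaced by some $c(K)$. By (3), $\|\beta^*\|_C\le K$, so (13) holds. With $\mu=Ex$, the decomposition of $C$ over the classes gives
$$v^T\Sigma_gv+\{v^T(\mu_g-\mu)\}^2\le K\|v\|_C^2.\tag{25}$$
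Together with (9), this implies $E(w^Tv)^4\le c(K)\|v\|_C^4$. The first inequality in (12) follows from Cauchy–Schwarz. The second follows from Hölder's inequality in the form $EY^2\le(E|Y|)^{2/3}(EY^4)^{1/3}$.

Among the observations used for $g_0$, each class has at least $n/(10K)$ members, except with probability $2e^{-n/(40K)}$. Given the labels, Lemma 1 shows that $\|g_0-\delta\|_\infty\le c(K)H\tau$ with probability at least $1-2e^{-3\ell}$. This supplies $K_0$, on which the lower bound for $H$ does not depend.

Under (10), Hoeffding's lemma and (25) give $E\exp(w^Tv)\le\exp\{c(K)\|v\|_C^2\}$. By Lemma 1, $g_0$ is the difference of the ordinary class means, except with probability $ce^{-3\ell}$. Since $\|u_j\|_C^2\le K$, a sub-Gaussian union bound gives $\|g_0-\delta\|_*\le c\tau$ with a failure probability of the same order.

Finally, $g_0$ is independent of the $w_i$. Condition on it and apply Proposition 2. □

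*Proof of Theorem 3.* Condition (11) holds eventually. By (13), $s/n\le1/\ell\to0$. Apply Theorems 1 and 2. □

In the rest of the Appendix, until Proposition 2 is invoked, $c$ and the constants in $\asymp$ depend only on $K$.

**Lemma 4.** *Let $U$ be the empirical distribution function of $N$ independent uniform variables, where $n/K\le N\le n$, and let $\tau$ be sufficiently small. Put $\varepsilon(z)=\Phi^{-1}(\langle U(\Phi(z))\rangle)-z$. With probability at least $1-ce^{-3\ell}$,*
$$|\varepsilon(z)|\le c+|z|\ \text{ for all }z,\qquad\int(1+z^2)\varepsilon(z)^2\,d\Phi(z)\le c\tau^2.$$

*Proof of Lemma 4.* At each dyadic point $u=2^{-i}\ge40K\tau^2$, Chernoff's bound gives $u/2\le U(u)\le2u$ except with probability $2e^{-5\ell}$. There are at most $n$ such points. By monotonicity, and the same argument at the upper end, we may assume that for all $u$,
$$\langle U(u)\rangle\asymp\langle u\rangle,\qquad1-\langle U(u)\rangle\asymp1-\langle u\rangle.\tag{26}$$

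Write $u=\Phi(z)$, $\bar z=\Phi^{-1}(\langle u\rangle)$ and $\varepsilon_1=\Phi^{-1}(\langle U(u)\rangle)-\bar z$. Mills' ratio gives
$$(\Phi^{-1})'(v)\asymp\frac1{v(1-v)(1+|\Phi^{-1}(v)|)}.$$
The mean value theorem and (26) first give $|\varepsilon_1|\le c$, which proves the first claim. They then give
$$(1+|\bar z|)|\varepsilon_1|\le c\,\frac{|\langle U(u)\rangle-\langle u\rangle|}{\langle u\rangle(1-\langle u\rangle)}\le c.\tag{27}$$

Let $z_0=\Phi^{-1}(1-\tau^2)\ge1$. For $|z|=z_0+y/z_0$ with $y\ge0$, we have
$$|\varepsilon(z)|\le(c+y)/z_0,\qquad1+z^2\le2z_0^2(1+y)^2,\qquad\Phi'(z)\le\Phi'(z_0)e^{-y}.$$
The tails therefore contribute at most $c\Phi'(z_0)/z_0\le c\tau^2$ to the integral.

For $|z|\le z_0$, by (27) and symmetry, it suffices to show that $J\le c\tau$, where
$$J^2=\int_{\tau^2}^1\{U(u)-u\}^2u^{-2}\,du.$$
By duality, $J$ is the supremum of the empirical process over the functions
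$$v\mapsto\int_{\max(v,\tau^2)}^1\psi(u)u^{-1}\,du,\qquad\int_0^1\psi^2\le1.$$
These functions are bounded by $1/\tau$, by Cauchy–Schwarz. Their second moments are at most $4$, by the dual form of Hardy's inequality. Also $EJ^2\le N^{-1}\log(\tau^{-2})\le K\tau^2$. Inequality (17) with $t=3\ell$ completes the proof. □

*Proof of Theorem 4.* In all three cases $\|\beta\|_2\le K$, so $s\tau^2\le K^2/M^4$. Also $\|\delta\|_\infty\le\sqrt K$. Except with probability $2e^{-n/(8K)}$, we have $N\ge n/(13K)$. Condition on the labels.

Because $f_j$ is strictly increasing, $\hat f_j(x_j)=z_j+\varepsilon_j(z_j)$, with $\varepsilon_j$ as in Lemma 4. Condition on the $\hat f_j$, and assume that the lemma holds for every $j$. This excludes probability at most $ce^{-2\ell}$.

Within class 1, project $\hat f_j(x_j)$ on $1$ and $z_j$ to write
$$y_j:=\hat f_j(x_j)-E\hat f_j(x_j)=D_jz_j+\rho_j(z_j),\qquad E\rho_j=Ez_j\rho_j=0.$$
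Lemma 4 gives
$$|D_j-1|\le c\tau,\qquad E\{(1+z_j^2)\rho_j^2\}\le c\tau^2,\qquad|y_j|+|\rho_j|\le c(1+|z_j|).\tag{28}$$
Since $E(z_k\mid z_j)=\Sigma_{jk}z_j$, we have $Ez_k\rho_j=0$ for all $j,k$. Let $D=\mathrm{diag}(D_j)$. The covariance of $w$ is therefore
$$\Gamma=D\Sigma D+R,\qquad R=\mathrm{Cov}(\rho)\succeq0,\qquad|R_{jk}|\le c\tau^2.$$
We apply Proposition 2 with $\beta^*=D^{-1}\beta$. This vector has the signs of $\beta$, and $\|\beta^*-\beta\|_\infty\le c\tau$.

*The initial vector.* We have $\|\beta^*\|_\Gamma^2\le K+cs\tau^2\le c$ and
$$\Gamma\beta^*-\delta=(D-I)\delta+R\beta^*.\tag{29}$$
The sup norm of (29) is at most $c\tau+c\sqrt s\,\tau^2\le c\tau$. Next, $E\hat q_j=\Phi(\delta_j/\sqrt2)$ is bounded away from $0$ and $1$. By Hoeffding's inequality, $\max_j|\hat q_j-E\hat q_j|\le c\tau$ except with probability $2e^{-3\ell}$. Hence $\|g_0-\delta\|_\infty\le c\tau$ and $\|\zeta_0\|_\infty\le c\tau$.

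*The moment conditions.* Since $E(z_j^2\mid z_k)\le1+z_k^2$, (28) gives $\|y_j\rho_k\|_{L_2}\le c\tau$. Thus
$$\|y_j\,y^Th\|_{L_2}\le c\|Dh\|_\Sigma+c\tau\|h\|_1\le c\|h\|_\tau.$$
The same bound, with another constant, holds for $w=(y-y')/\sqrt2$, where $y'$ is an independent copy of $y$. Moreover,
$$E|w^Th|\ge\sqrt{2/\pi}\,\|Dh\|_\Sigma-c\tau\|h\|_1,\qquad\|h\|_\Gamma\le\|Dh\|_\Sigma+c\tau\|h\|_1.$$
This proves (12).

*The covariance conditions.* If $\Sigma\succeq I/K$, then $\Gamma\succeq D\Sigma D\succeq I/(2K)$. In cases 1 and 2, write $\Gamma=D(\Sigma+\tilde R)D$. The blocks $\tilde R_{AA}$ and $\tilde R_{A^cA}$ have $\|\cdot\|_\infty$ norm at most $cs\tau^2$, and
$$(\Sigma_{AA}+\tilde R_{AA})^{-1}=\Sigma_{AA}^{-1}(I+\tilde R_{AA}\Sigma_{AA}^{-1})^{-1}.$$
A Neumann series shows that replacing $\Sigma$ by $\Gamma$ changes each of $\varphi,\kappa,\kappa_0$ by at most $c(s\tau^2+\tau)$. For large $M$, condition (i) or (ii) of Proposition 2 follows.

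*Case 3.* We use Theorem 1 of Chen, Dafnis & Paouris (2015) in the following form. If $z\sim N(0,\Sigma)$, $\Sigma_{jj}=1$ and $\Sigma\preceq KI$, then nonnegative measurable functions $\psi_j$ satisfy
$$E\prod_j\psi_j(z_j)\le\prod_j\{E\psi_j(z_j)^K\}^{1/K}.$$
Let $t_j$ be centered functions with $|t_j(z)|\le c(1+|z|)$, and take $\psi_j=\exp(v_jt_j)$. We obtain
$$E\exp\Big\{\sum_jv_jt_j(z_j)\Big\}\le e^{c\|v\|_2^2},\qquad\mathrm{Var}\Big\{\sum_jv_jt_j(z_j)\Big\}\le K\sum_jv_j^2Et_j^2.\tag{30}$$
The second bound follows by comparing second-order terms as $v\to0$. Barber & Kolar (2018) proved a bound of the first kind for signs.

By (30), $w$ satisfies the sub-Gaussian condition in (iii), and $R\preceq c\tau^2I$. Also $\|u_j\|_2\le c$, $\|u_j\|_1\le c\sqrt s$ and $\|\delta\|_2\le K$. So (29) gives $\|\Gamma\beta^*-\delta\|_*\le c\tau$.

On the Hoeffding event above, Taylor's theorem gives, uniformly in $k$,
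$$g_{0k}-\delta_k=a_k(\hat q_k-E\hat q_k)+O(\tau^2),$$
with deterministic $|a_k|\le c$. The vector $\hat q$ averages independent copies of $(1\{z_k>-\delta_k/\sqrt2\})_k$, where $z\sim N(0,\Sigma)$. It is independent of the $\hat f_j$, which determine the $u_j$. By (30) and a union bound, the linear term has $\|\cdot\|_*$ norm at most $c\tau$, except with probability $2e^{-3\ell}$. The remainder has $\|\cdot\|_*$ norm at most $c\sqrt s\,\tau^2\le c\tau$. Hence $\|\zeta_0\|_*\le c\tau$, and (iii) holds.

In each case, condition on $g_0$ and apply Proposition 2. Since $|\beta^*|_{\min}\ge|\beta|_{\min}/2$, doubling $M$ ensures (11). □
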